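# Oracle Inequalities for Cross Validation without Boundedness

Claude

*Autonomous unpublished manuscript*

**Summary:** We combine arbitrary regression estimators on a held-out sample, assuming only that the response has a finite second moment. The procedure uses no bound on the response, the regression function or the candidates. It satisfies an oracle inequality with leading constant one and a remainder determined by the distribution of $\mathrm E(Y^2|X)$. This remainder is minimax optimal for every such distribution. It has order $\log K/n$ for $K$ candidates as soon as $\mathrm E(Y^2|X)$ is bounded. We deduce a necessary and sufficient condition on penalties for candidates of different sizes. We also show that the risk of any estimator for two-valued responses can be matched, up to $O(1/n)$, when only $\mathrm E(Y^2|X)$ is bounded and the bound is unknown. A similar statement holds for a multivariate mean.

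**Key words and phrases:** Aggregation, oracle inequality, heavy tails, adaptation

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ with distribution $P$ on $\mathcal X\times\mathbb R^D$, and that $\mathrm E|Y|^2<\infty$. Ordinary regression is the case $D=1$. The target is $\theta_0(x)=\mathrm E(Y|X=x)$, and a function $\theta$ is judged by its excess prediction risk
$$R(\theta)=\int|\theta-\theta_0|^2\,dP .$$

A split $S$, independent of the data, divides the observations into a training sample of size $n^0$ and a test sample of size $n^1\ge2$. Estimators indexed by a countable set $\mathcal K$ are applied to the training sample and give candidates $\theta_k(\mathbb P_S^0)$. The test sample turns these into a single function $\hat\theta_S$. The final estimator is the average $\hat\theta=\mathrm E_S\hat\theta_S$ over the splits.

Van der Vaart, Dudoit and van der Laan (2006) proved that the cross-validated choice among $K$ candidates has at most $1+2\delta$ times the risk of an oracle, plus a remainder. In regression the remainder has order $M^2\log K/(\delta n)$, provided that all functions are bounded by $M$ and the errors have exponential tails. They noted that under moment conditions their logarithm becomes a power of $K$. They also objected to removing $M$ by letting it grow slowly with $n$, and proposed the penalty $(\|\theta\|_\infty^4\vee1)/n$ instead. This gives a remainder of order $(1+\|\theta_0\|_\infty)^4(\log K)^2/n$, still under exponential tails.

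We determine what unboundedness really costs. Put
$$m(x)^2=\sup_{|v|=1}\mathrm E\big(\langle v,Y\rangle^2\,\big|\,X=x\big),\qquad \rho(u)=\int_0^{u\wedge1}m^*(s)^2\,ds,$$
where $m^*$ is the nonincreasing function on $(0,1)$ with the same distribution as $m(X)$. For $D=1$ we have $m^2=\mathrm E(Y^2|X)$, and $\rho(u)$ is the largest part of $\mathrm EY^2$ that a fraction $u$ of the covariates can carry. We construct an estimator, without tuning parameters, such that
$$\mathrm ER(\hat\theta)\le \mathrm E\min_kR\big(\theta_k(\mathbb P_S^0)\big)+C\rho\Big(\frac{1+\log K}{n^1}\Big)\tag{1.1}$$
for all $P$ and all candidates. The constant $C$ is universal. Whatever the distribution of $m(X)$, the order of the remainder cannot be improved, even by an estimator that knows $m$ and the distribution of $X$.

**Example 1.1 (finite variance).** If $\operatorname{var}(Y|X)\le\sigma^2$, then $\rho(u)\le(\sigma^2+\|\theta_0\|_\infty^2)u$. For bounded $\theta_0$ the remainder has the order $\log K/n$ of the bounded case. Neither $\sigma$ nor $\|\theta_0\|_\infty$ need be known, and some candidates may have infinite risk.

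**Example 1.2 (unbounded regression function or variance).** If $\mathrm Em(X)^q\le1$ for some $q>2$, then $\rho(u)\le u^{1-2/q}$. For every $P$ we have $\rho(u)\to0$ as $u\to0$.

**Example 1.3 (multivariate mean).** If $X$ is constant and $Y$ has covariance matrix at most $\sigma^2I$, then $\rho(u)\le(\sigma^2+|\theta_0|^2)u$, whatever the dimension.

The rate $\log K/n$ with leading constant one is classical for bounded candidates and bounded or Gaussian errors (Tsybakov (2003), Catoni (2004)). Lecué and Rigollet (2014) and Wintenberger (2017) obtain it in probability for bounded responses. See Høgsgaard et al. (2026a,b) for recent results in the bounded setting, and Birgé (2004) for the difficulties that unbounded regression functions cause under a random design.

There are four main earlier approaches to unbounded problems.

- Juditsky et al. (2008) and Audibert (2009) assume known bounds on the candidates and on $\mathrm E|Y|^q$, and obtain the rate $(\log K/n)^{q/(q+2)}$. Theorem 2.2 gives this rate without knowledge of $q$ or of the bounds.
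- Gerchinovitz (2013) clips the candidates at the largest response seen so far. Like ours, his method needs no prior knowledge. Its remainder has order $\mathrm E\max_iY_i^2\,\log K/n$, which is never of smaller order than the remainder in (1.1). In Example 1.1 it is larger by a factor $\log n$ for Gaussian errors, and by $n^{2/q}$ for errors with tail index $q$.
- Mendelson (2019) handles heavy tails by median-of-means tournaments, under a uniform integrability condition on normalized differences of candidates.
- Mourtada et al. (2021) identify boundedness of $m$ as the right condition for distribution-free *linear* regression. They give an optimal bound in expectation, and a bound in probability for a procedure that truncates at the known value of $\|m\|_\infty$.

To our knowledge, (1.1) is the first inequality with the optimal remainder for arbitrary candidates that requires neither a known scale nor a tail condition. The construction borrows the truncated exponent of Catoni (2012), a second-order correction of exponential weights like that of Wintenberger (2017), and the form of the selection rule of Lepski (1990). The main new difficulty is the choice of scale. The data cannot tell in general whether a large response is due to a large value of $m(X)$ or to a heavy-tailed error. We therefore test the scale only in the directions in which the procedure could be misled.

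We write $Pf=\int f\,dP$, and $[a]_H$ for the projection of a number or vector $a$ on the ball of radius $H$ around zero. The letter $C$ denotes a universal constant, which may change between statements, and $a\lesssim b$ means $a\le Cb$. We treat only squared error loss and do not optimize constants.

Section 2 contains the main result, Theorem 2.2, and the lower bound. Section 3 characterizes penalties. Sections 4 and 5 remove boundedness and normality from arbitrary risk bounds. Section 6 contains the proof of the main result.

## 2 Oracle inequalities

We first condition on the split and the training sample, so that the candidates $\theta_k$ are fixed measurable functions. Put $N=\lfloor n^1/2\rfloor$, and label $2N$ of the test observations as $(X_t,Y_t)$ and $(X'_t,Y'_t)$, for $t=1,\dots,N$.

A *level* is a number $2^l$ with $l\in\mathbb Z$. For every level $H$ we are given complexities $\lambda_k(H)$ such that
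$$\sum_{k\in\mathcal K}e^{-\lambda_k(H)}\le1,\qquad|\lambda_k(2H)-\lambda_k(H)|\le1.\tag{2.1}$$
For (1.1) it suffices to take $\lambda_k(H)=\log K$. Dependence on $H$ is used in the later sections.

On the first half of the test sample we run one exponential weights scheme per level. Each scheme combines the clipped candidates with the output of the level below, which receives a new index $0$ and complexity $\lambda_0=0$. Start from the probability vector $w^H_{1,j}\propto e^{-\lambda_j(H)}$ on $\mathcal K\cup\{0\}$, and define
$$b_t^H=\sum_jw^H_{t,j}f^H_{t,j},\qquad f^H_{t,0}=b_t^{H/2},\qquad f^H_{t,k}=[\theta_k]_H\quad(k\in\mathcal K).\tag{2.2}$$
Omitting the superscript $H$, put $d_{t,j}=f_{t,j}-b_t$ and update the weights by
$$w_{t+1,j}\propto w_{t,j}\exp\Big(\Big[\frac{s_{t,j}(X_t,Y_t)}{72H^2}\Big]_1\Big),\qquad s_{t,j}(x,y)=2\big\langle y-b_t(x),d_{t,j}(x)\big\rangle-\tfrac12|d_{t,j}(x)|^2.\tag{2.3}$$
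Given the weights at time $t$, repeated substitution in (2.2) gives a uniformly convergent series, which defines $b_t^H$. It satisfies $|b_t^H|\le H\wedge F$, where $F=\sup_{k\in\mathcal K}|\theta_k|$ may be infinite.

Two nonnegative functions measure the harm done by a level that is too low. For levels $H\le G$ and $k\in\mathcal K$, let $c=[\theta_k]_G-[\theta_k]_H$. For $k=0$ let $c=0$. With $\bar w_{t,j}=w_{t,j}+1_{j=k}$ and $\gamma(v)=(v^2/H^2)\wedge4|v|$, set
$$
\begin{aligned}
U_t(x,y)&=\sum_j\bar w_{t,j}\,\gamma\big(\langle y,d_{t,j}(x)\rangle\big)+\big(2\langle y,c(x)\rangle-H|c(x)|\big)_+,\\
V_t(x)&=\tfrac14\sum_j\bar w_{t,j}|d_{t,j}(x)|^2+H|c(x)|+|c(x)|^2 .
\end{aligned}
$$
Both depend on $(H,G,k)$. Write $\Delta(H,G,k)=\sum_{t=1}^NP(U_t-V_t)$.

**Lemma 2.1** *For levels $H\le G$, $k\in\mathcal K$ and $z>0$, with probability at least $1-2e^{-z}$,*
$$\sum_{t=1}^N\big(R(b_t^H)-R([\theta_k]_G)\big)\le72H^2\big(\lambda_k(H)+1+2z\big)+\Delta(H,G,k).$$
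*For $k=0$ the same holds with $b_t^{H/2}$ in place of $[\theta_k]_G$.*

The second half of the test sample checks whether $\Delta$ is large. Fix $\nu\ge1$. This number only sets the confidence level, and $\nu=1$ serves for all bounds in expectation. We *reject* the level $H$ if, for some level $G\ge H$ and some $k\in\mathcal K$,
$$\sum_{t=1}^N\Big(U_t(X'_t,Y'_t)\wedge G^2-\tfrac12V_t(X'_t)\Big)>G^2\big(\lambda_k(G)+5\nu\big).\tag{2.4}$$
Since $U_t(x,y)\le18G|y|$, this requires $G<4\sum_t|Y'_t|$. Let $\hat H$ be twice the largest rejected level, and put
$$\hat\theta_S=\frac1N\sum_{t=1}^Nb_t^{\hat H}.$$
If no level is rejected, put $\hat H=0$ and $\hat\theta_S=0$.

The risk bound involves the nonincreasing function
$$\tau(h)=P\big(m^2\,(1\wedge F/h)^2\,1_{m>h}\big).$$

**Theorem 2.2** *For every $P$ with $\mathrm E|Y|^2<\infty$, all measurable candidates, every $k\in\mathcal K$, every level $h$ and every $r\ge1$, with probability at least $1-(er)^{-4\nu}$,*
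$$R(\hat\theta_S)\le R(\theta_k)+Cr^3\Big(\frac{h^2(\lambda_k(h)+\nu)}N+\tau(h)\Big).$$
*In particular, for $\nu=1$,*
$$\mathrm ER(\hat\theta_S)\le\inf_{k,h}\Big\{R(\theta_k)+C\,\frac{h^2(\lambda_k(h)+1)}{n^1}+C\tau(h)\Big\}.\tag{2.5}$$

Nothing is paid for the choice among the infinitely many levels. For computation one may start at a lowest level $H_0$, with $b_t^{H_0/2}=0$, and take $\hat H=H_0$ if nothing is rejected. The same proof then gives the theorem for all $h\ge H_0$. If there are $J\ge 1$ levels between $H_0$ and $8\sum_t|Y_t'|$, this takes $O(NKDJ^2)$ operations.

**Corollary 2.3** *If $\sum_ke^{-\lambda_k}\le1$, then the estimator $\hat\theta=\mathrm E_S\hat\theta_S$ with $\lambda_k(H)=\lambda_k$ and $\nu=1$ satisfies*
$$\mathrm ER(\hat\theta)\le\mathrm E\inf_k\Big\{R\big(\theta_k(\mathbb P_S^0)\big)+C\rho\Big(\frac{1+\lambda_k}{n^1}\Big)\Big\}.$$

**Proof:** Let $u=(1+\lambda_k)/n^1$. If $\rho(u)=0$, let $h\to0$ in (2.5). Otherwise choose the level $h$ with $\rho(u)\le h^2u<4\rho(u)$. Then $m^*(s)\le h$ for $s\ge u$, so that $\tau(h)\le\rho(u)$. Finally, $R(\mathrm E_S\hat\theta_S)\le\mathrm E_SR(\hat\theta_S)$ by convexity. □

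This proves (1.1). The theorem gives more if the candidates happen to be bounded. If $F\le1$ and $\mathrm Em(X)^q\le1$ for some $q\ge2$, then $\tau(h)\le h^{-q}$ and the remainder has order $(\log K/n^1)^{q/(q+2)}$.

**Theorem 2.4** *Let $\mu$ be any distribution on $[0,\infty)$ with finite second moment, and let $K\ge2$ and $n\ge1$. There are at most $K$ real functions $\theta_k$ and a distribution of $X$ with the following properties. Each model $Y=\theta_k(X)$ has the same function $m$, with $m(X)\sim\mu$. In one of these models, any given estimator based on $n$ observations has*
$$\mathrm ER(\hat\theta)\ge\tfrac1{10}\,\rho\Big(\frac{1+\log K}n\Big).$$

**Proof:** Let $X=(X^1,X^2)$ be uniform on the unit square, $d=\lfloor\log_2K\rfloor$ and $u=1\wedge d/(2n)$. Use $X^2$ to cut $\{X^1\le u\}$ into $d$ cells of equal probability. The candidates are $m^*(X^1)$ multiplied by an arbitrary sign on each cell. Draw the signs uniformly at random. Each cell contains no observation with probability at least $1/2$, and its sign is then independent of the data. The Bayes risk is therefore at least $\rho(u)/2$. Since $\rho$ is concave and $1+\log K\le5d/2$, the result follows. □

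No selector, and no convex combination of the candidates, can satisfy (1.1). To see this, take $\mathcal X=\{0,1,2\}$, $Y=0$ and $\theta_k=B1_{\{k\}}$ for $k=1,2$. Let $X$ have mass $1/(2n)$ at one of the points $1,2$ and the remaining mass at $0$. The right side of (1.1) vanishes. With probability at least $1/2$ all covariates are $0$, so a convex combination has expected risk at least $B^2/(16n)$ under one of the two distributions.

The result extends to uncountable families.

**Corollary 2.5** *Let $\theta_\omega(x)$ be jointly measurable, with $\omega$ in a Polish space carrying a prior $\pi$. There is an estimator based on $n^1$ observations such that, for every $P$,*
$$\mathrm ER(\hat\theta)\le\inf_Q\Big\{\int R(\theta_\omega)\,dQ(\omega)+C\rho\Big(\frac{1+\mathrm{KL}(Q\|\pi)}{n^1}\Big)\Big\}.$$

**Proof:** Draw $\omega_1,\omega_2,\dots$ independently from $\pi$, and use the candidates $\theta_{\omega_k}$ with $\lambda_k=\log(2k^2)$. By the Poisson functional representation of Li and El Gamal (2018), every $Q$ with finite divergence admits a random index $k$, independent of the data, such that $\omega_k\sim Q$ and $\mathrm E\log k\le\mathrm{KL}(Q\|\pi)+2$. Insert this index in Corollary 2.3 and use the concavity of $\rho$. For infinite divergence it suffices to add the zero function to the candidates, with complexity $2$, because $R(0)\le Pm^2=\rho(\infty)$. □

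## 3 Oracle inequalities with penalties

We now ask how much a candidate must be charged for its size. Assume that the conditional covariance matrix of $Y$ is at most $I$. Let $B_k\ge1$ be bounds on the candidates, and let $p_k\ge B_k^2$ be proposed penalties. Consider the condition
$$\sum_{k:\,H/2<B_k\le H}e^{-p_k/H^2}\le1\qquad\text{for every level }H.\tag{3.1}$$
This is a Kraft inequality for each scale separately. There is no summation over scales.

**Theorem 3.1**

*(i) If (3.1) holds and $\|\theta_k\|_\infty\le B_k$ for all $k$, then for suitable complexities*
$$\mathrm ER(\hat\theta_S)\le\inf_k\Big\{R(\theta_k)+C\,P\big(|\theta_k-\theta_0|^21_{|\theta_0|>B_k}\big)+\frac{Cp_k}{n^1}\Big\}.$$

*(ii) Conversely, let $X$ be uniform on the unit square. Suppose that for every $n$ and all real functions with $\|\theta_k\|_\infty\le B_k$, some estimator has $\mathrm ER(\hat\theta)\le p_k/n$ in each model $Y=\theta_k(X)$. Then (3.1) holds with $40p_k$ in place of $p_k$.*

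**Proof:** (i) Let $H_k$ be the level with $H_k/2<B_k\le H_k$. The complexities
$$\lambda_k(H)=p_k/H_k^2+1+|\log_2(H/H_k)|$$
satisfy (2.1), because $\sum_{l\in\mathbb Z}e^{-1-|l|}<1$. Apply (2.5) with $h=2H_k$, for which $h^2(\lambda_k(h)+1)\lesssim p_k$. On $\{m>h\}$ we have $|\theta_0|^2\ge m^2-1\ge3m^2/4$ and $B_k<m/2$. Hence $|\theta_0|>B_k$ and $|\theta_k-\theta_0|\ge m/3$ on this set, which bounds $\tau(h)$.

(ii) Fix $H$ and consider the numbers $v_k=p_k/H^2>1/4$ for the indices in (3.1). Suppose that $2^d$ of them are at most $v$. The construction of Theorem 2.4, with $m=H/2$ and $n=d$, gives $H^2d/(16n)\le vH^2/n$. Thus for $v\ge1/4$ at most $2^{16v+1}\le2^{20v}$ of the numbers are at most $v$. The $i$th smallest therefore satisfies $e^{-30v_{(i)}}\le i^{-2}$, and so $\sum_ie^{-40v_{(i)}}\le e^{-5/2}\sum_ii^{-2}<1$. □

Up to universal constants, (3.1) is therefore necessary and sufficient for the inequality
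$$\mathrm ER(\hat\theta)\lesssim\inf_k\{R(\theta_k)+p_k/n\}$$
to be attainable for all candidates of the given sizes. For $K$ candidates one may take $p_k=4B_k^2\log(eK)$. The correct exponent of the supremum norm is thus two, only the norm of the oracle enters, and $\theta_0$ may be unbounded.

## 4 Least squares regression

Let $D=1$. Much of the theory of regression assumes a known bound $|Y|\le H$. For particular estimators some such assumption matters: Han and Wellner (2019) show that heavy tails can slow down least squares. We show that it never matters for the attainable expected risk.

If $m\le H$, let $P^H$ be the distribution with the same law of $X$ and the same regression function as $P$, but with $Y\in\{-H,H\}$. It exists because $|\theta_0|\le m$. Given an estimator $A$ for $n^0$ observations with responses $\pm H$, define
$$\tilde A\big((x_i,y_i)_i\big)=\sum_{a\in\{-H,H\}^{n^0}}A\big((x_i,a_i)_i\big)\prod_{i=1}^{n^0}\frac{1+a_iy_i/H^2}2 .$$
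This is the extension of $A$ that is affine in each response.

**Lemma 4.1** *If $m\le H$, then $\mathrm E_PR(\tilde A)\le\mathrm E_{P^H}R(A)$.*

**Proof:** Fix the covariates $x_i$ and an evaluation point $x$, and expand
$$\tilde A(x)-\theta_0(x)=\sum_{I\subset\{1,\dots,n^0\}}c_I\prod_{i\in I}\big(y_i-\theta_0(x_i)\big).$$
Under both distributions the products are orthogonal, so the conditional second moment is $\sum_Ic_I^2\prod_{i\in I}\operatorname{var}(Y|X=x_i)$. The variances are $m^2-\theta_0^2$ under $P$ and $H^2-\theta_0^2$ under $P^H$, where $\tilde A=A$. Integrate over the $x_i$ and $x$. □

For a single mean and a linear estimator, a reduction of this kind goes back to Hodges and Lehmann (1950). The orthogonality argument is familiar from invariance principles for multilinear forms (Mossel et al. (2010)).

By itself the lemma is fragile. It needs $H$, and if $H$ is too small, then the risk of $\tilde A$ may be exponentially large. Theorem 2.2 repairs this, as it allows arbitrarily bad candidates.

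**Theorem 4.2** *For each level $H$ let $A_H$ be any estimator for $n^0$ observations with responses $\pm H$. There is a single estimator, based on $n^0+n^1$ observations, such that for every $P$ and every level $H\ge\|m\|_\infty$,*
$$\mathrm E_PR(\hat\theta)\le\mathrm E_{P^H}R(A_H)+\frac{CH^2}{n^1}.$$

**Proof:** Use the candidates $\tilde A_G$, indexed by the levels $G$, with $\lambda_G(H)=1+|\log_2(H/G)|$. Apply (2.5) with index $H$ and $h=H$, so that $\tau(h)=0$. Then apply Lemma 4.1. □

For a class $\mathcal F$ of functions and a model $\mathcal P$, the minimax regret is
$$\inf_{\hat\theta}\sup_{P\in\mathcal P}\Big\{\mathrm ER(\hat\theta)-\inf_{f\in\mathcal F}R(f)\Big\}.$$

**Corollary 4.3** *For every class $\mathcal F$ and sample size $n\ge2$, the minimax regret has the same value $r_n(H)$ in the three models*
$$|Y|=H,\qquad|Y|\le H,\qquad\mathrm E(Y^2|X)\le H^2 .$$
*One estimator based on $2n$ observations has regret at most $r_n(H)+CH^2/n$ in the third model, for all levels $H$ at once. Both statements remain true under any common restriction on $\theta_0$ and the law of $X$.*

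**Proof:** The models increase from left to right, and $P$ and $P^H$ have the same risk function $R$. Lemma 4.1 therefore gives the equality. For the second statement apply Theorem 4.2 to estimators within $H^2/n$ of the minimax value. □

For instance, the bounds in expectation of Rakhlin et al. (2017), for Vapnik–Chervonenkis classes, classes of polynomial entropy and sparse convex aggregation, remain attainable under a bounded conditional second moment. The restriction $\theta_0\in\mathcal F$ gives the corresponding statement for minimax risks.

**Example 4.4 (adaptation to smoothness).** Van der Vaart et al. (2006, Example 4.3) adapt to Hölder balls of unknown smoothness and radius $M$, using $n^2$ candidates. They obtain twice the risk of the appropriate candidate plus a term of order $(1+M)^4(\log n)^2/n$. With the same candidates, Corollary 2.3 gives leading constant one and a term of order $(\sigma^2+M^2)\log n/n$. The validation step needs only $\operatorname{var}(Y|X)\le\sigma^2$.

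## 5 Multivariate mean

Let $X$ be constant, so that $\theta_0=\mathrm EY$ and $m^2$ is the largest eigenvalue of $\Sigma=\mathrm EYY^T$. Here the normal distribution takes the role that the two-point distribution had in Section 4.

Let $Z$ be a standard normal vector, $s>0$ and $v=H^2/s$. For a bounded measurable map $A:\mathbb R^D\to\mathbb R^D$ put $\Phi(\theta)=\mathrm EA(\theta+\sqrt vZ)$. With $M$ an independent Poisson variable of mean $s$, define
$$\tilde A=\Big(\prod_{i=1}^M\big(1+\langle Y_i,\nabla\rangle/s\big)\Phi\Big)(0).$$

**Lemma 5.1** *If $m\le H$, then $\mathrm E|\tilde A-\theta_0|^2\le\mathrm E|A(\theta_0+\sqrt vZ)-\theta_0|^2$.*

**Proof:** The map $A\mapsto\tilde A$ is linear and preserves constants. It therefore suffices to prove $\mathrm E\tilde A^2\le\mathrm EA(\theta_0+\sqrt vZ)^2$ for real-valued $A$.

For $A_a(y)=\exp(\langle a,y\rangle-v|a|^2/2)$ the definition gives $\tilde A_a=\prod_{i\le M}(1+\langle a,Y_i\rangle/s)$. Hence
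$$\mathrm E\tilde A_a\tilde A_b=e^{\langle a+b,\theta_0\rangle+a^T\Sigma b/s},\qquad\mathrm E(A_aA_b)(\theta_0+\sqrt vZ)=e^{\langle a+b,\theta_0\rangle+v\langle a,b\rangle}.$$
The second kernel minus the first equals the first times $e^{a^T(vI-\Sigma/s)b}-1$. This is positive semidefinite by the Schur product theorem, because $vI-\Sigma/s\ge0$. The inequality follows for finite linear combinations of the $A_a$.

These combinations are dense in $L_2\big(N(0,vI)+N(\theta_0,vI)\big)$. Convergence in this space implies convergence of every derivative of $\Phi$ at zero, and hence pointwise convergence of $\tilde A$. Fatou's lemma completes the proof. □

The computation reflects the common Fock space structure of Poisson and Gaussian functionals; see Last and Penrose (2011).

**Theorem 5.2** *For each level $H$ let $A_H$ be any estimator of a normal mean. There is a single estimator, based on $n^0+n^1$ observations, such that for every distribution of $Y$ and every level $H\ge m$,*
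$$\mathrm E|\hat\theta-\theta_0|^2\le\mathrm E\big|A_H\big(\theta_0+H\sqrt{2/n^0}\,Z\big)-\theta_0\big|^2+\frac{CH^2}{n^0\wedge n^1}.$$

**Proof:** Replacing $A_H$ by $[A_H]_H$ does not increase its risk when $|\theta_0|\le H$. Form $\tilde A_H$ from the training sample with $s=n^0/2$, and replace it by zero if $M>n^0$. This costs at most $H^2\Pr(M>n^0)\le H^2e^{-n^0/6}$. Combine the resulting candidates as in Theorem 4.2. □

Thus every bound on the quadratic risk for a normal mean has a counterpart for all distributions with finite covariance. An example is the bound of Birgé and Massart (2001) for adaptation to all subsets of coordinates. The noise variance is replaced by a multiple of $m^2\le\sigma^2+|\theta_0|^2$, and the additional term does not depend on the dimension.

## 6 Proofs

### 6.1 Exponential weights

**Proof of Lemma 2.1.** Put $\phi(u)=u^2\wedge|u|$ and $\eta=1/(72H^2)$. Distinguishing $|u|\le1$ from $|u|>1$ shows that, for all real $u$ and $v$,
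$$e^{[u]_1}\le1+u+\phi(u),\qquad\phi(u+v)\le2\phi(u)+2v^2 .$$
Since $|b_t|\le H$ and $|d_{t,j}|\le2H$, we have $|s_{t,j}-2\langle y,d_{t,j}\rangle|\le3H|d_{t,j}|$. Therefore
$$\phi(\eta s_{t,j})\le\eta\Big(\gamma(\langle y,d_{t,j}\rangle)+\tfrac14|d_{t,j}|^2\Big).$$
The definitions also give
$$\sum_jw_{t,j}s_{t,j}=-\tfrac12\sum_jw_{t,j}|d_{t,j}|^2,\qquad Ps_{t,k}=R(b_t)-R(f_{t,k})+\tfrac12P|d_{t,k}|^2 .$$

Write
$$\psi_{t,j}=[\eta s_{t,j}(X_t,Y_t)]_1,\qquad W_t=\sum_jw_{t,j}e^{\psi_{t,j}},\qquad a_{t,j}=P\big(\gamma(\langle y,d_{t,j}\rangle)-\tfrac14|d_{t,j}|^2\big).$$
Let $\mathrm E_{t-1}$ be the expectation given the first $t-1$ observations. The preceding displays imply
$$\log\mathrm E_{t-1}W_t\le\eta\sum_jw_{t,j}a_{t,j},\qquad\log\mathrm E_{t-1}e^{-\psi_{t,k}}\le\eta a_{t,k}-\eta\big(R(b_t)-R(f_{t,k})\big).$$
Apply Markov's inequality to the two associated supermartingales. With probability at least $1-2e^{-z}$,
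$$\sum_t\log W_t\le\eta\sum_{t,j}w_{t,j}a_{t,j}+z,\qquad\eta\sum_t\big(R(b_t)-R(f_{t,k})\big)\le\sum_t\psi_{t,k}+\eta\sum_ta_{t,k}+z .$$
By (2.3), $\sum_t(\psi_{t,k}-\log W_t)=\log(w_{N+1,k}/w_{1,k})\le\lambda_k(H)+\log2$. Together these inequalities give
$$\sum_t\big(R(b_t)-R(f_{t,k})\big)\le72H^2\big(\lambda_k(H)+1+2z\big)+\sum_{t,j}\b{w}_{t,j}a_{t,j},$$
where $\b{w}_{t,j}=\bar w_{t,j}=w_{t,j}+1_{j=k}$. This is the assertion for $k=0$.

For $k\in\mathcal K$ we have $\langle[\theta_k]_H,c\rangle=H|c|$, so that
$$R([\theta_k]_H)-R([\theta_k]_G)=P\big(2\langle y,c\rangle-2H|c|-|c|^2\big)\le P\big((2\langle y,c\rangle-H|c|)_+-H|c|-|c|^2\big).$$
Add $N$ times this inequality. □

### 6.2 The test

In this subsection all probabilities are conditional on the first half of the test sample. The functions $U_t$ and $V_t$ are then fixed.

**Lemma 6.1** *For all $H\le G$, $k$ and $t$,*
$$\mathrm E(U_t|X)\le\frac{4m^2V_t}{H^2},\qquad\mathrm E(U_t^2|X)\le132\,m^2V_t,\qquad V_t\le3(F\wedge G)^2 .$$
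*In particular, $P(m^2V_t1_{m>h})\le3G^2\tau(h)$ for $0<h\le G$.*

**Proof:** The first bound follows from $\gamma(v)\le v^2/H^2$ and $(a-b)_+\le a^2/(4b)$ for $b>0$. For the second, use $\gamma(v)\le4|v|$, $\sum_j\bar w_{t,j}=2$ and the Cauchy–Schwarz inequality to obtain
$$U_t^2\le132\Big(\tfrac14\sum_j\bar w_{t,j}\langle y,d_{t,j}\rangle^2+\langle y,c\rangle^2\Big).$$
The third follows from $|d_{t,j}|\le2(F\wedge H)$ and from $H+|c|\le F\wedge G$ on $\{c\ne0\}$. □

Write $\bar U_t=(U_t/G^2)\wedge1\in[0,1]$ and $\bar V_t=V_t/(2G^2)\in[0,3/2]$. Let $\xi_t$ be the value of $\bar U_t-\bar V_t$ at $(X'_t,Y'_t)$. The $\xi_t$ are independent, and (2.4) reads $\sum_t\xi_t>\lambda_k(G)+5\nu$.

The next lemma shows that high levels are rarely rejected. Its bound decays faster than $H_1^{-2}$, which is what makes the expected risk finite.

**Lemma 6.2** *Suppose that $h>0$ satisfies $N\tau(h)\le\nu h^2$, and let $H_1\ge128h$ be a level. The probability that some level $H\ge H_1$ is rejected is at most $2(h/H_1)^{4\nu}$.*

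**Proof:** Fix $G\ge H\ge H_1$ and $k$, and put $\beta=\log(G/h)\ge\log128>4$. For $u\in[0,1]$ we have $e^{\beta u}\le1+\beta u+e^\beta u^2$. On $\{m\le h\}$, Lemma 6.1 gives
$$\mathrm E(e^{\beta\bar U_t}|X)\le1+\Big(\frac{8\beta h^2}{H^2}+\frac{264h}G\Big)\bar V_t\le e^{\beta\bar V_t}.$$
On $\{m>h\}$ we drop $\bar V_t$ and use the last assertion of Lemma 6.1. The two cases together yield
$$\mathrm Ee^{\beta\xi_t}\le1+\Big(\frac{12\beta}{H^2}+\frac{396}{Gh}\Big)\tau(h)\le1+\frac{\beta\tau(h)}{h^2}\le e^{\beta\nu/N}.$$
By Markov's inequality, (2.4) has probability at most
$$e^{-\beta(\lambda_k(G)+4\nu)}\le e^{-\lambda_k(G)}(h/G)^{4\nu}.$$
Sum over $k$, over $G\ge H$ and over $H\ge H_1$. Each of the two geometric series contributes a factor at most $16/15$. □

There are infinitely many low levels, and a union bound over them is not affordable. It is also unnecessary, because $\hat H$ lies above every rejected level.

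**Lemma 6.3** *Let $h$ be a level, $G=16h$, $k\in\mathcal K$ and $z>0$. With probability at least $1-e^{-z}$, every level $H$ with $\hat H\le H\le G$ satisfies*
$$\Delta(H,G,k)\le99N\tau(h)+8G^2\big(\lambda_k(G)+\nu+z\big).\tag{6.1}$$

**Proof:** If every level $H\le G$ satisfies (6.1), there is nothing to prove. Otherwise let $H$ be the largest level $H\le G$ that violates it. This level is determined by the first half of the test sample. It suffices to show that it is rejected with probability at least $1-e^{-z}$.

By Lemma 6.1,
$$P(U_t-G^2)_+\le\frac{PU_t^2}{4G^2}\le\frac{33h^2}{G^2}PV_t+99\tau(h)\le\tfrac14PV_t+99\tau(h).$$
Since $\xi_t^2\le\bar U_t+\frac32\bar V_t$ and $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathrm Ee^{-\xi_t/6}\le1-\frac5{36G^2}\Big(P(U_t\wedge G^2)-\tfrac34PV_t\Big)\le\exp\Big(-\frac{5\big(P(U_t-V_t)-99\tau(h)\big)}{36G^2}\Big).$$
Because (6.1) fails, Markov's inequality gives
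$$\Pr\Big(\sum_t\xi_t\le\lambda_k(G)+5\nu\Big)\le\exp\Big(\frac{\lambda_k(G)+5\nu}6-\frac{10}9\big(\lambda_k(G)+\nu+z\big)\Big)\le e^{-z}.\qquad\square$$

### 6.3 The main theorem

The errors of the high levels can be summed without a logarithmic loss.

**Lemma 6.4** *Let $h$ be a level. For any indices $k_H\in\mathcal K\cup\{0\}$,*
$$\sum_{H\ge16h}\Delta(H,H,k_H)_+\le64N\tau(h).$$

**Proof:** Here $c=0$. On $\{m\le H/2\}$, Lemma 6.1 gives $\mathrm E(U_t|X)\le V_t$. The two bounds in the definition of $\gamma$ give, everywhere,
$$\mathrm E(U_t|X)\le(8m^2F^2/H^2)\wedge16mH .$$
Sum the right side over the levels $H$ with $16h\le H<2m$. The sum vanishes unless $m>h$, and it is at most $(m^2F^2/h^2)\wedge64m^2$. Integrate, and sum over $t$. □

**Proof of Theorem 2.2.** Fix $k$, $h$ and $r$, and put
$$\Lambda=h^2\big(\lambda_k(h)+\nu\big)+N\tau(h),\qquad G=16h,\qquad z=4\nu\log(er)+3\le7\nu r .$$
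The number $h_*=\sqrt{\Lambda/\nu}$ is at least $h$, so that $N\tau(h_*)\le\Lambda=\nu h_*^2$. Let $H_1$ be the smallest level with $H_1\ge128rh_*$. Consider the event on which the following four statements hold.

(a) $\hat H\le H_1$.

(b) The conclusion of Lemma 6.3 holds.

(c) For every level $H\le G$, the inequality of Lemma 2.1 holds for $(H,G,k)$, with $z+\log_2(G/H)$ in place of $z$.

(d) For every level $G<H\le H_1$, it holds for $(H,H,0)$, with $z+\log_2(H_1/H)$ in place of $z$.

By Lemmas 6.2, 6.3 and 2.1, the complement of this event has probability at most
$$2(128r)^{-4\nu}+e^{-z}+\frac{4e^{-z}}{1-e^{-1}}\le(er)^{-4\nu}.$$
On the event we bound $T(H)=\sum_t\big(R(b_t^H)-R([\theta_k]_G)\big)$ at $H=\hat H$.

Suppose first that $\hat H\le G$. For $H\le G$, condition (2.1) gives $\lambda_k(H)\le\lambda_k(h)+4+\log_2(G/H)$, and also $H^2\log_2(G/H)\le G^2$. By (b) and (c), every level $H\in[\hat H,G]$ therefore satisfies
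$$T(H)\lesssim h^2\big(\lambda_k(h)+\nu+z\big)+N\tau(h)\lesssim r\Lambda .$$
If $\hat H=0$, let $H\to0$. Since $|b_t^H|\le H$, the same bound then holds with $b_t^0=0$.

Suppose next that $G<\hat H\le H_1$. Add inequality (c) at level $G$ to the inequalities (d) at the levels $G<H\le\hat H$. The left sides telescope, and Lemma 6.4 gives
$$T(\hat H)\lesssim h^2\big(\lambda_k(h)+z\big)+\sum_{H\le H_1}H^2\big(z+\log_2(H_1/H)\big)+N\tau(h)\lesssim r\Lambda+H_1^2z\lesssim r^3\Lambda .$$

In both cases convexity gives $R(\hat\theta_S)\le R([\theta_k]_G)+Cr^3\Lambda/N$. It remains to remove the clipping. With $c=\theta_k-[\theta_k]_G$ we have, pointwise,
$$|[\theta_k]_G-\theta_0|^2-|\theta_k-\theta_0|^2=2\langle\theta_0,c\rangle-2G|c|-|c|^2\le(|\theta_0|-G)_+^2\,1_{F>G}.$$
Since $|\theta_0|\le m$, it follows that $R([\theta_k]_G)\le R(\theta_k)+\tau(h)$. This proves the bound in probability.

For $\nu=1$ and $R(\theta_k)<\infty$, that bound shows that $R(\hat\theta_S)-R(\theta_k)$ exceeds $Cu\Lambda/N$ with probability at most $u^{-4/3}$, for every $u\ge1$. Integration over $u$, together with $N\ge n^1/3$, gives (2.5). □
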